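# The Best Sparse Bayesian Learning Rule: From Learned Variance Updates to Bayes-Optimal Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The popular sparse Bayesian learning (SBL) algorithms differ only in the scalar map that turns three numbers per coordinate, $(\gamma,T_1,T_2)$, into a new prior variance. Learned maps outperform the classical ones in experiments and transfer between problems. However, the best performance available to such a map is unknown. We determine it in the large-system limit, for right-rotationally invariant matrices, finite Gaussian scale mixture signals and any fixed number of snapshots. The infimum of the mean square error over all SBL rules equals the error of Bayes-optimal vector approximate message passing. This holds although an SBL rule has no memory, sees no signs and has no Onsager correction. The rules we construct are reweighted least squares steps along a path of nonconvex penalties. Each point of the path has at most one unstable direction, and a small change of the variances always controls it. We also show that expectation maximization, multiplicative updates and their learned convex combinations cannot converge to this error. Finally, for any distribution over spectra, noise levels, sparsity levels and snapshot numbers, a single network is nearly optimal on all but an arbitrarily small fraction of the problems.

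## I. Introduction

In sparse signal recovery from multiple measurement vectors, one observes
$$\mathbf y_l=\mathbf \Phi\mathbf x_l+\mathbf n_l,\qquad l=1,\dots,L,\tag{1}$$
where $\mathbf\Phi\in\mathbb R^{N\times M}$, $N<M$, and the $\mathbf n_l$ are independent $\mathcal N(0,\sigma^2\mathbf I)$ vectors. The goal is to estimate the row-sparse matrix $\mathbf X=[\mathbf x_1,\dots,\mathbf x_L]$ from $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_L]$. SBL [2], [3] gives row $i$ a zero-mean Gaussian prior of variance $\boldsymbol\gamma[i]$, updates these variances repeatedly, and reports the posterior mean.

Balaji, Chen, Cabric and Rao [1] observed that the standard updates are coordinatewise functions of $\boldsymbol\gamma$ and two statistics $\mathbf T_1,\mathbf T_2$. They asked which function is best and trained a network to find it. Their network beats the majorization-minimization (MM) updates and often works on matrices it has not seen. Two lines of theory bear on these findings.

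*Large-system analysis of SBL:* Xiao and Slock [4] characterize regular stationary branches of the SBL objective for Gaussian matrices, without following an algorithm. Kaushik, Romberg and Muthukumar [5] follow reweighted least squares iterations that use fresh data at each step. Neither work determines the best update rule.

*Message passing and penalized least squares:* The usual benchmark for efficient recovery is Bayes-optimal approximate message passing (AMP), or its vector version (VAMP) for rotationally invariant matrices [6], [7]. Message passing is optimal among first-order methods in several models [8]–[10]. Convex penalties generally fall short of it [11]; see [12] for rotationally invariant designs. Its fixed point is stationary for a suitable, generally nonconvex, penalty [13], and the associated free energy is locally convex there [14]. Nonconvex estimators are analyzed in [15], [16], and nonconvexity is increased gradually inside AMP in [17], [18]. These results do not show that a reweighting iteration can reach the Bayes fixed point from an uninformative start.

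An SBL rule is much more restricted than message passing. Its prior mean is always zero, it observes only row norms, and its whole state is one variance per row. This leaves two questions. *What is the smallest error an SBL rule can achieve? Can one rule achieve it on many different problems?* Our contributions are as follows.

1. We show that the smallest error is exactly the Bayes VAMP error. The lower bound (Theorem 1) follows the tradition of [8]–[10]. The main result is the matching construction (Theorem 3). It needs no assumption on the uniqueness or stability of the state evolution fixed points.
2. We show that the MM rules of [1] stay a fixed distance above this error in all but boundedly many iterations (Theorem 2).
3. We show that one rule can be nearly optimal across an arbitrary distribution of problems, without being told which problem it faces (Theorem 4).

### A. Notation and Outline

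Bold symbols denote finite arrays, $\mathbf U[i]$ is row $i$, and plain symbols denote large-system limits. The Euclidean norm is $|\cdot|$, and $\mu(f)=\int f\,d\mu$. The vector $Z\sim\mathcal N(0,I_L)$ is independent of everything else. Positive constants $c,C$ may change between lines. Section II introduces the model and its limit, Section III proves the lower bounds, Section IV constructs the optimal rules, and Section V treats generalization. Longer proofs are in the appendices.

## II. Sparse Bayesian Learning in the Large-System Limit

### A. SBL Rules

Put $\mathbf A=\mathbf\Phi^T\mathbf\Phi/\sigma^2$, $\mathbf B=\mathbf\Phi^T\mathbf Y/\sigma^2$, $\mathbf\Gamma=\operatorname{diag}(\boldsymbol\gamma)$ and $\mathbf\Sigma=\mathbf\Phi\mathbf\Gamma\mathbf\Phi^T+\sigma^2\mathbf I$. Let $\mathbf Q=\mathbf\Phi^T\mathbf\Sigma^{-1}\mathbf Y=(\mathbf I+\mathbf A\mathbf\Gamma)^{-1}\mathbf B$. The posterior mean and the statistics of [1] are
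$$\hat{\mathbf X}=\mathbf\Gamma\mathbf Q,\qquad \mathbf T_1[i]=|\mathbf Q[i]|^2/L,\qquad \mathbf T_2=\operatorname{diag}\big((\mathbf I+\mathbf A\mathbf\Gamma)^{-1}\mathbf A\big).$$

**Definition 1.** A *rule* $h$ of depth $J$ starts at $\boldsymbol\gamma_0=\mathbf 1$, iterates
$$\boldsymbol\gamma_{j+1}[i]=h_j\big(\boldsymbol\gamma_j[i],\mathbf T_{1,j}[i],\mathbf T_{2,j}[i]\big),\tag{2}$$
and outputs $\hat{\mathbf X}_J$. The maps $h_j:[0,\infty)^2\times(0,\infty)\to[0,\infty)$ are continuous and do not depend on $M$. The rule is *bounded* if their values lie in a compact subset of $(0,\infty)$. In a *rule with memory*, $h_j$ may also depend continuously on the earlier triples of coordinate $i$.

Examples are the expectation-maximization (EM) update $\gamma+\gamma^2(T_1-T_2)$, the $p$-SBL update $\gamma(T_1/T_2)^p$, and the network of [1] with its skip connections. The EM update is nonnegative on all inputs that occur, since $\gamma T_2\le1$.

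**Definition 2.** A *task* $\theta$ consists of an integer $L\ge1$, the law of a nonconstant variable $\xi\ge0$ with finitely many values, and a compactly supported law $\mu$ on $[0,\infty)$ with $0<\mu(\{0\})<1$.

The rows of $\mathbf X$ are independent copies of $X$, where $X\mid\xi\sim\mathcal N(0,\xi I_L)$. We assume $\mathbf A=\mathbf O\mathbf\Lambda\mathbf O^T$, with $\mathbf O$ Haar orthogonal and $\mathbf\Lambda$ deterministic, diagonal and uniformly bounded. The empirical law of the eigenvalues tends to $\mu$ as $M\to\infty$. Matrix, signal and noise are independent.

The case $\xi\in\{0,\sigma_s^2\}$ gives Bernoulli–Gaussian signals. The law $\mu$ records the undersampling, the conditioning and the noise level. Gaussian matrices are covered by conditioning on their singular values.

### B. The Benchmark

Define
$$\eta_t(r)=\mathbb E[X\mid X+\sqrt tZ=r],\quad m(t)=\tfrac1L\mathbb E|\eta_t(X+\sqrt tZ)-X|^2,\quad \nu(t)=\Big(\frac1{m(t)}-\frac1t\Big)^{-1}.$$
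For $w>0$, define
$$\alpha(w)=\mu\Big(\frac{w\lambda}{1+w\lambda}\Big),\quad \psi(w)=\frac{w(1-\alpha)}{\alpha},\quad f_w(\lambda)=\frac{1-\psi\lambda}{1+w\lambda},\quad n_w(\lambda)=\frac{w\sqrt\lambda}{\alpha(1+w\lambda)}.$$
Since $f_w=1-w\lambda/(\alpha(1+w\lambda))$, direct calculation gives
$$\alpha=\frac{w}{w+\psi},\qquad \mu(f_w)=0,\qquad \mu(f_w^2)=\psi'>0,\qquad \mu(n_w^2)=\psi-w\psi'>0.\tag{3}$$
The function $\psi$ increases from $\psi(0)=1/\mu(\lambda)$ to $\infty$. Comparison with the best linear estimator gives $\nu\le\mathbb E\xi$. Thus the Bayes VAMP state evolution $t\mapsto\psi(\nu(t))$ has a largest fixed point $t_*>0$, and $\psi(\nu(s))<s$ for $s>t_*$. The Bayes VAMP error is
$$\mathcal E_*=m(t_*).$$

### C. A Limit Model

We follow every rule inside one Hilbert space. The idea of such a limit comes from free probability and tensor programs [19].

Take $X$ and independent $G_0,G_1,\dots\sim\mathcal N(0,I_L)$. Let $\mathcal H$ consist of their square-integrable $\mathbb R^L$-valued functions that are *equivariant*, meaning that they commute with a simultaneous orthogonal transformation of all arguments. Put $\langle u,u'\rangle=\mathbb E[u^Tu']/L$. By symmetry, $\mathbb E[uu'^T]=\langle u,u'\rangle I_L$.

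Let $\mathcal G$ be the closed span of the $G_n$, let $\Pi$ be the projection onto it, and put $\mathcal K=\mathcal G^\perp$ and $W=G_0$. Orthogonal subspaces of $\mathcal G$ are independent of each other and of $X$.

Choose an orthonormal basis $k_1,k_2,\dots$ of $\mathcal K$ and set $k_0=W$. Split $\mathcal G\ominus\mathbb RW$ into orthogonal subspaces $\mathcal G_n$, $n\ge0$, so that each $\mathbb Rk_n\oplus\mathcal G_n$ is isometric to $L^2(\mu)$, with $k_n$ corresponding to the constant $1$. Let $A$ act on each copy as multiplication by $\lambda$. Then $A$ is bounded and positive semidefinite, and
$$\langle f(A)k,k'\rangle=\mu(f)\langle k,k'\rangle,\qquad k,k'\in\mathcal K\oplus\mathbb RW.\tag{4}$$
In particular, $f(A)W\in\mathcal G$, and $f(A)k-\mu(f)k\in\mathcal G$ for $k\in\mathcal K$. Put $B=AX+A^{1/2}W$.

**Lemma 1.** *Fix a rule, possibly with memory. The empirical law of the rows of $(\mathbf X,\hat{\mathbf X}_j,\mathbf Q_j,\boldsymbol\gamma_j/(1+\boldsymbol\gamma_j),\mathbf T_{2,j})_{j\le J}$ converges in probability, in the 2-Wasserstein distance. The limiting variables obey the rule, with $x_j,q_j\in\mathcal H$ and*
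$$x_j=\gamma_jq_j,\quad q_j=B-Ax_j,\quad T_{1,j}=\frac{|q_j|^2}{L},\quad T_{2,j}=\frac1{\gamma_j+\psi(w_j)}.\tag{5}$$
*Here $w_j\ge0$ is the unique root of $\alpha(w)=\mathbb E[\gamma_j/(\gamma_j+\psi(w))]$.*

*Let $\mathcal F$ be a $\sigma$-field generated by elements of $\mathcal H$. If its measurable elements of $\mathcal H$ form an $A$-invariant space containing $B$, then all variables in (5) are $\mathcal F$-measurable.*

*Proof:* See Appendix A. ∎

Hence $\|\hat{\mathbf X}_J-\mathbf X\|_F^2/(ML)$ converges in probability to $\mathcal E(h)=\|x_J-X\|^2$.

We will often use that uniformly bounded multiplication operators converge strongly when their multipliers converge in probability. It implies that $x=(A+1/\gamma)^{-1}B$ and the other variables in (5) depend continuously on $\gamma$, when $\gamma$ stays in a compact subset of $(0,\infty)$.

## III. A Limit on Every SBL Rule

### A. Stationary Points from Denoisers

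**Lemma 2.** *Let $\eta:\mathbb R^L\to\mathbb R^L$ be equivariant, Lipschitz and $C^1$. Let $t,w>0$, and evaluate $\alpha,\psi,\psi'$ at $w$. For $g\in\mathcal G$ with $\|g\|^2=t$, put $r=X+g$ and $k=(\eta(r)-X-\alpha g)/(1-\alpha)$. Suppose that*
$$\mathbb E\nabla\eta(r)=\alpha I,\qquad t=\psi+\psi'(\|k\|^2-w),\qquad \kappa:=\frac{\psi'\,\mathbb E\|\nabla\eta(r)-\alpha I\|_F^2}{L(1-\alpha)^2}\le1.\tag{6}$$
*These conditions depend on $g$ only through $t$. Then exactly one such $g$ satisfies*
$$g=f_w(A)k+n_w(A)W.\tag{7}$$
*For this $g$, the variables $x=\eta(r)$ and $q=(r-x)/\psi$ satisfy $q=B-Ax$ and*
$$q=(I+wA)^{-1}(A^{1/2}W-Ak),\qquad x-X=(I+wA)^{-1}(k+wA^{1/2}W).\tag{8}$$

*Proof:* We use an overlap argument of the kind in [20]. Stein's identity gives $k\in\mathcal K$. By (3), (4) and (6), the right side of (7) defines a map $\mathcal T$ from the sphere $\|g\|^2=t$ in $\mathcal G$ to itself. For two points with correlation $\varrho$, the Hermite expansion of $k$ gives
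$$\|\mathcal Tg-\mathcal Tg'\|^2=2t\sum_{n\ge1}p_n(1-\varrho^n),\qquad p_n\ge0,\quad\sum p_n<1,\quad\sum np_n=\kappa.$$
Since $1-\varrho^n\le n(1-\varrho)$, the map is $\sqrt\kappa$-Lipschitz. This settles existence and uniqueness when $\kappa<1$.

If $\kappa=1$, some $p_n$ with $n\ge2$ is positive. The new distance is then a continuous function of the old one, and is strictly smaller when the old one is positive. Such a map of a complete metric space has a unique fixed point [21].

Finally, $q=\alpha(g-k)/w$ and $x-X=k+wq$. Substituting (7) gives (8) and $q=B-Ax$. ∎

Take $\eta=\eta_{t_*}$, $t=t_*$ and $w=\nu(t_*)$. We use the standard identities $\nabla\eta_t=\operatorname{Cov}(X\mid r)/t$ and $m'(t)=\mathbb E\|\nabla\eta_t\|_F^2/L$ [22]. They give $\mathbb E\nabla\eta=\alpha I$, $\|k\|^2=w$ and $\kappa=(\psi\circ\nu)'(t_*)$. This derivative is at most $1$ because $t_*$ is the largest fixed point. Lemma 2 therefore applies. Call its variables $r_*,x_*,q_*$.

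**Theorem 1.** *For every rule, with or without memory, the variables in (5) are jointly conditionally independent of $X$ given $r_*$. Consequently,*
$$\mathcal E(h)=\mathcal E_*+\|x_J-x_*\|^2\ge\mathcal E_*.\tag{9}$$

*Proof:* Put $e=x_*-X=\alpha g+(1-\alpha)k$. By (4), (8) and $\|k\|^2=w$,
$$\langle f(A)q_*,e\rangle=0\quad\text{for every bounded }f.\tag{10}$$
Define increasing spaces, starting from $\mathcal O_{-1}=\{0\}$. Let $\mathcal V_n$ be the smallest closed $A$-invariant subspace containing $q_*$ and $\mathcal K\cap\mathcal O_{n-1}$. Let $\mathcal F_n=\sigma(r_*,\mathcal V_n\cap\mathcal G)$, and let $\mathcal O_n$ consist of the $\mathcal F_n$-measurable elements of $\mathcal H$.

Suppose that $e\perp\mathcal O_{n-1}$. Then $\mathcal K\cap\mathcal O_{n-1}\perp k$, so (4), (8) and (10) give $\mathcal V_n\perp e$. It follows that $\mathcal V_n\cap\mathcal G$ is orthogonal to $g$, hence independent of $(X,g)$. Thus $X$ is conditionally independent of $\mathcal F_n$ given $r_*$, and $e\perp\mathcal O_n$. By induction this holds for all $n$.

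Next, $\mathcal V_n\subset\mathcal O_n$. Indeed, the $\mathcal K$-component of $f(A)q_*$ is a multiple of $k$, and that of $q_*$ is $-\alpha k/w\ne0$. So $f(A)q_*$ differs from a multiple of $q_*$ by an element of $\mathcal V_n\cap\mathcal G$. The same holds with any $k'\in\mathcal K\cap\mathcal O_{n-1}$ in place of $q_*$.

Also, $\mathcal O_n\subset\mathcal V_{n+1}$. If $u\in\mathcal O_n$, independence gives $\Pi u\in\mathbb Rg+(\mathcal V_n\cap\mathcal G)$. Since $\Pi q_*=\alpha g/w$, subtracting a multiple of $q_*$ and an element of $\mathcal V_n\cap\mathcal G$ leaves an element of $\mathcal K\cap\mathcal O_n$.

The closure of $\bigcup_n\mathcal O_n$ is therefore $A$-invariant and contains $B=q_*+Ax_*$. By martingale convergence, it consists of all elements measurable for $\mathcal F=\bigvee_n\mathcal F_n$. Lemma 1 completes the proof. ∎

By (9), any sequence of rules with error tending to $\mathcal E_*$ has $x_J\to x_*$ and $q_J\to q_*$. Its final variances must then converge in probability to $\gamma_*=|x_*|/|q_*|$, which is given by
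$$\frac1{\gamma_*+t_*}=\mathbb E\Big[\frac1{\xi+t_*}\,\Big|\,r_*\Big].\tag{11}$$
These optimal variances are bounded away from zero, even for sparse signals.

### B. MM-Based Rules

Fix $p_0\in(0,1]$. Call a rule *classical* if each $h_j$ lies between the smallest and largest of the EM update and the $p$-SBL updates with $p_0\le p\le1$. This includes the layer-dependent convex combinations of updates, and of majorizers, learned in [1].

**Theorem 2.** *There are $c>0$ and $J_0$, depending only on the task and $p_0$, such that every classical rule has $\|x_j-X\|^2\ge\mathcal E_*+c$ in all but at most $J_0$ iterations.*

*Proof:* Let $\mathcal L=\log\det(\mathbf I+\mathbf A\mathbf\Gamma)+\operatorname{tr}(\mathbf Y^T\mathbf\Sigma^{-1}\mathbf Y)/L\ge0$ be the SBL objective, shifted by a constant. Its initial value is at most $CM$ with probability tending to one.

A classical update $\gamma'$ lies between $\gamma$ and $\gamma T_1/T_2$. It therefore does not increase the convex majorizer $\gamma'T_2+\gamma^2T_1/\gamma'$ of [1], which has equal values at these endpoints. That majorizer bounds the data term by evaluating the new ridge objective at the old posterior mean. Keeping the slack in this bound gives, with $\mathbf\Delta=\hat{\mathbf X}_{j+1}-\hat{\mathbf X}_j$,
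$$\mathcal L(\boldsymbol\gamma_j)-\mathcal L(\boldsymbol\gamma_{j+1})\ge\tfrac1L\operatorname{tr}\mathbf\Delta^T\big(\mathbf A+(\mathbf I+\mathbf\Gamma_{j+1})^{-1}\big)\mathbf\Delta.$$
Thus the limits $d_j=\langle x_{j+1}-x_j,(A+(1+\gamma_{j+1})^{-1})(x_{j+1}-x_j)\rangle$ satisfy $\sum_jd_j\le C$. It suffices to exclude a sequence of rules and iterations along which $d_j\to0$ and $x_j\to x_*$.

Along such a sequence, $(\gamma_j,T_{1,j},T_{2,j})$ converges in probability to a triple $(\gamma_*,T_{1*},T_{2*})$, so $\gamma_{j+1}$ is tight. Then $d_j\to0$ forces $x_{j+1}\to x_*$ and $q_{j+1}\to q_*$ in probability, and hence $\gamma_{j+1}\to\gamma_*$.

However, $T_{1*}=|q_*|^2/L$ is unbounded and $T_{2*}\le1/\psi(0)$. So $T_{1*}>T_{2*}$ with positive probability. On that event even the smallest classical update strictly exceeds $\gamma_*$, a contradiction. ∎

## IV. Path-SBL: A Class of Rules That Attains the Limit

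### A. A Path of Penalties

Fix $s>t_*$. Since $\psi(\nu(s))<s$, (3) gives $\alpha(\nu(s))>m(s)/s$. There is therefore a unique $w_s<\nu(s)$ with
$$\alpha(w_s)=\alpha_s:=m(s)/s,\qquad\text{and}\qquad\tau_s:=\psi(w_s)<s.$$
For $0\le t\le s$, smooth the Bayes denoiser of level $s$:
$$\eta_{s,t}(r)=\mathbb E\,\eta_s(r+\sqrt{s-t}\,Z),\qquad k_{s,t}=\frac{\eta_{s,t}(X+\sqrt tZ)-X-\alpha_s\sqrt tZ}{1-\alpha_s}.$$
Let $t_s$ solve
$$t=V_s(t):=\tau_s+\psi'(w_s)\big(\|k_{s,t}\|^2-w_s\big).\tag{12}$$
With $\eta=\eta_{s,t_s}$, define a scalar weight $\omega_s$ and a matrix $D_s$ by
$$\omega_s(|x|)\,x=\frac{\eta^{-1}(x)-x}{\tau_s},\qquad D_s(x)=\nabla_x\big(\omega_s(|x|)x\big).\tag{13}$$

**Lemma 3.** *The following hold for $s>t_*$.*

*(a) Equation (12) has a unique root $t_s\in(0,s)$, and $(\eta_{s,t_s},t_s,w_s)$ satisfies (6) with $\kappa<1$.*

*(b) The functions in (13) are well defined and jointly continuous in $s$ and their argument. The weight is nonincreasing, and $D_s\preceq\omega_sI$. Locally uniformly in $s$, we have $c\le\omega_s\le C$ and $cI\preceq I+\tau_sD_s\preceq CI$. For large $s$, $D_s\succeq I/\tau_s$.*

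*(c) The point $x^s\in\mathcal H$ given by Lemma 2 is continuous in $s$, and*
$$(A+\omega_s(|x^s|))x^s=B,\qquad\|x^s-X\|^2\le m(s).$$

*Proof:* See Appendix B. ∎

Thus $x^s$ is a stationary point of
$$\mathcal J_s(y)=\tfrac12\langle y,Ay\rangle-\langle B,y\rangle+\tfrac1L\mathbb E\int_0^{|y|}\omega_s(u)u\,du.$$
This functional has a Lipschitz gradient, and its second derivative along segments is $A+D_s(y)$. The penalty is concave in $|y|^2$. Minimizing its tangent majorizer gives the reweighted least squares step $y^+=(A+\omega_s(|y|))^{-1}B$, of the type used in FOCUSS [23], and
$$\mathcal J_s(y^+)\le\mathcal J_s(y)-c\|\nabla\mathcal J_s(y)\|^2.\tag{14}$$
An SBL rule can take this step because $|x|=\gamma\sqrt{LT_1}$.

### B. Following the Path

**Theorem 3.** *For every task and every $\varepsilon\in(0,1)$, there is a bounded rule of finite depth with $\mathcal E(h)\le\mathcal E_*+\varepsilon$. It has the form*
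$$h_j(\gamma,T_1,T_2)=\frac1{\omega_{s_j}(u)+\varphi_j(u)},\qquad u=\gamma\sqrt{LT_1},\tag{15}$$
*where $s_j>t_*$ and the $\varphi_j$ are continuous with $|\varphi_j|\le\varepsilon\omega_{s_j}$. Consequently,*
$$\inf_h\mathcal E(h)=\mathcal E_*.$$

The difficulty is that $x^s$ may be a saddle point of $\mathcal J_s$, so plain descent may leave the path. The next lemma bounds the instability and verifies a controllability condition analogous to the Hautus test [24]. Let $g$ and $r$ be the variables that Lemma 2 associates with $x^s$.

**Lemma 4.** *(a) For $(s',y)$ near $(s,x^s)$ and all $u\in\mathcal H$,*
$$\langle u,(A+D_{s'}(y))u\rangle\ge c\|u\|^2-C\langle u,g\rangle^2.$$

*(b) Let $\tilde D\succeq D_s(x^s)$ be a bounded, symmetric, equivariant matrix function of $r$. If $(A+\tilde D)u=0$ and $\mathbb E[u\mid r]=0$, then $u=0$.*

*Proof:* See Appendix C. ∎

**Lemma 5.** *Fix $\varepsilon$ and $s>t_*$. For every $(s',y)$ in some neighborhood of $(s,x^s)$, there is a sequence of steps (15), all with parameter $s'$, that starts at $y$ and converges to $x^{s'}$.*

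*Proof:* See Appendix D. ∎

*Proof of Theorem 3:* Let $\mathcal R\subset\mathcal H$ be the closure of the set of outputs of finite rules of the form (15). Each step is continuous on $\mathcal H$, so it maps $\mathcal R$ into itself.

For large $s$, the functional $\mathcal J_s$ is strongly convex by Lemma 3(b). By (14), uncorrected steps converge to $x^s$ from any start, so $x^s\in\mathcal R$.

By Lemma 5 and continuity of the path, each $s>t_*$ has a neighborhood such that, for any $s',s''$ in it, $x^{s''}\in\mathcal R$ implies $x^{s'}\in\mathcal R$. The set $\{s:x^s\in\mathcal R\}$ is thus nonempty, open and closed in $(t_*,\infty)$, so it is the whole interval.

Choose $s$ with $m(s)<\mathcal E_*+\varepsilon$, and then a finite rule whose output is sufficiently close to $x^s$. Lemma 3(c) gives the error bound. Theorem 1 gives the matching lower bound. ∎

*Remarks:*

1. For independent $\mathcal N(0,1/N)$ matrix entries and $N/M\to\delta$, the number $t_*$ is the largest root of $t=\sigma^2+m(t)/\delta$. As $\sigma\to0$, the best SBL error is $O(\sigma^2)$ if $\delta>\sup_tm(t)/t$. It stays bounded away from zero if $\delta$ is below this threshold.
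2. In that setting, when $L=1$ and the root is unique, $\mathcal E_*$ is the minimum error of any estimator [25]. SBL rules then approach the information-theoretic optimum.
3. The rule (15) ignores $T_2$. This statistic becomes useful when the task is unknown, as we show next.

## V. One Rule for Many Tasks

Give the set of tasks the Borel structure of weak convergence. A distribution $\pi$ on it may vary the undersampling, conditioning, noise level, sparsity and snapshot number together.

**Theorem 4.** *For every $\pi$ and $\varepsilon>0$, there is one bounded rule without memory such that*
$$\pi\{\theta:\mathcal E(h,\theta)\le\mathcal E_*(\theta)+\varepsilon\}\ge1-\varepsilon.$$
*Each $h_j$ can be taken to be a ReLU network with three inputs.*

*Proof:* The limiting laws are measurable in $\theta$, being limits of finite-size laws with $\mathbf\Lambda$ formed from quantiles of $\mu$. By Section II-C, the error is continuous under locally uniform convergence of rules with common bounds. Theorem 3 therefore gives a countable family of bounded rules with $\inf_n\mathcal E(h^{(n)},\theta)=\mathcal E_*(\theta)$ for every $\theta$. Let $n(\theta)$ be the first index whose excess error is below $\varepsilon/2$.

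*Identifying the task.* By (5), every coordinate reads the same number $v=1/T_2-\gamma$. Setting $\gamma\equiv w$ returns $v=\psi(w)$. These values, for rational $w>0$, determine the Stieltjes transform of $\mu$.

For $\gamma\equiv1$, Lemma 2 with $\eta(r)=\alpha(1)r$ gives
$$T_1\sim\alpha(1)^2(\xi+t)\chi_L^2/L,\qquad t=\psi(1)+\psi'(1)(\mathbb E\xi-1),$$
with $\xi$ and $\chi_L^2$ independent. The behavior of this law near zero determines $L$. Its moments then determine the law of $\xi+t$, whose mean determines $t$.

Now follow $\gamma\equiv1$ by $\gamma=\varphi(T_1)$, for $\varphi$ in a countable dense family of positive bounded maps. Suppose two tasks with the same $\mu$ return the same $v$ in all these probes, and hence for every continuous $\varphi$ bounded away from $0$ and $\infty$. Let $b$ be bounded and continuous, with $\mathbb Eb(T_1)=0$ in the first task. For small $a>0$, define $\varphi$ by
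$$\frac{\varphi}{\varphi+\psi(1)}=\alpha(1)+ab.$$
The first task returns $\psi(1)$, so the second does too. Thus $\mathbb Eb(T_1)=0$ there as well, and the tasks coincide.

The probe values $v_1,v_2,\dots$ separate the points of a standard Borel space, so they generate its $\sigma$-field. By martingale convergence and Lusin's theorem, $n(\theta)$ equals a bounded continuous function $\hat n\ge1$ of finitely many of them, with probability at least $1-\varepsilon/2$.

A bounded rule with memory can run these probes, reset $\gamma$ to $1$, and run $h^{(\hat n)}$. Shorter rules are padded with layers that copy $\gamma$, and noninteger indices are interpolated linearly.

*Removing the memory.* We store an approximation of the history in the low-order digits of $\gamma$. Probabilities now include the draw of $\theta$.

Let $\zeta$ be a random vector consisting of a desired next variance and a history. For any $a>0$, finitely many disjoint compact sets of diameter below $a$ carry all but $a$ of its law. Give each set a distinct code within $a$ of one of its desired variances. Tietze's theorem supplies a continuous encoder that takes these code values, and a continuous decoder that returns a point of the corresponding set. With probability at least $1-a$, the code is within $2a$ of the desired variance and decodes to within $a$ of $\zeta$. The encoder can be kept in a fixed compact subset of $(0,\infty)$.

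At each layer, decode the history from $\gamma$, append the current triple, apply the rule with memory, and encode the result. This is a continuous function of the current triple alone. As $a\to0$, induction and the continuity of (5) show that the variances and decoded histories converge in probability to those of the rule with memory. The errors therefore converge in $\pi$-probability.

Finally, approximate the maps locally uniformly by clipped ReLU networks. ∎

## VI. Conclusion and Future Work

The best large-system error of an SBL rule is the Bayes VAMP error. Small corrections to reweighted least squares approach it, while the classical MM rules cannot converge to it. A single three-input network can approach it across a distribution of tasks.

These results take $M\to\infty$ at fixed depth and do not bound the depth or system size needed. The corrections in (15) are computed in the limit model. Theorem 4 concerns what networks can represent, and does not show that training finds the rule or that the particular skip connection of [1] preserves it. Quantitative bounds, complex measurements and deterministic array manifolds remain open.

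## Appendix A: Proof of Lemma 1

Jointly with $(\mathbf A,\mathbf X)$, we may write $\mathbf B=\mathbf A\mathbf X+\mathbf A^{1/2}\mathbf W$ with $\mathbf W$ standard Gaussian. All limits and asymptotic bounds below hold in probability.

### A. Finite Programs

A *program* starts from $\mathbf X,\mathbf W$ and applies finitely many operations of two kinds: multiplication by $f(\mathbf A)$ with $f$ continuous, and rowwise equivariant Lipschitz maps. It may also output invariant Lipschitz scalar functions of its rows. We claim that its empirical row law converges in 2-Wasserstein distance to the law of the same program in $\mathcal H$.

We use Haar conditioning, as in [6]. Inductively maintain orthonormal $u_a\in\mathcal H$, each in $\mathcal K$ or $\mathcal G$, and revealed arrays $\mathbf U_a$ and $\tilde{\mathbf U}_a=\mathbf O^T\mathbf U_a$, with these properties.

- Each $u_a$ is a function of $X$ and the members in $\mathcal G$. It lies in the $A$-invariant space generated by $W$ and the members in $\mathcal K$.
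- The rows of $(\mathbf U_a)$ converge to $(u_a)$, and $M^{-1}\tilde{\mathbf U}_a^Tf(\mathbf\Lambda)\tilde{\mathbf U}_b\to\langle u_a,f(A)u_b\rangle I_L$ for continuous $f$.
- Given the revealed data, $\mathbf O$ is Haar subject to $\mathbf O^T\mathbf U_a=\tilde{\mathbf U}_a$.
- Each computed variable is a linear combination of the $u_a$. Its array is the same combination of the $\mathbf U_a$, up to $o(\sqrt M)$.

These hold initially for $X/\|X\|$ and $W$. For a new operation, subtract its projection onto the span of the $u_a$. If the residual is zero, the residual array is $o(\sqrt M)$ and may be dropped, since all operations are Lipschitz. Otherwise normalize it.

For a rowwise operation, the residual is a function of $X$ and the Gaussian members, and is orthogonal to those members. It therefore lies in $\mathcal K$. By (4), it is orthogonal to every $f(A)u_a$. Multiplying its array by $\mathbf O^T$ produces an independent standard Gaussian array up to $o(\sqrt M)$, since only boundedly many directions have been revealed. The resulting spectral inner products are those prescribed by (4).

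For multiplication by $f(A)$, the residual lies in $\mathcal G$ by (4), and is thus independent of all the $u_a$. Its rotated array is known. Multiplying that array by $\mathbf O$ again gives an independent standard Gaussian array up to $o(\sqrt M)$, as required. This completes the induction.

Call an array *approximable*, with limit $u$, if for every $\epsilon>0$ some program output is within $\epsilon\sqrt M$ of it and has its limit within $\epsilon$ of $u$ in $L^2$. Approximable arrays converge jointly, and are closed under multiplication by $\mathbf A$ and under such limits.

They are also closed under equivariant or invariant rowwise maps of at most linear growth that are continuous almost everywhere for the limiting law. To see this, approximate the map in $L^2$ by a Lipschitz map, average over rotations, and use Wasserstein convergence.

It therefore suffices to prove the following. If $\mathbf d=\boldsymbol\gamma/(1+\boldsymbol\gamma)$ is approximable with limit $d<1$, then $\hat{\mathbf X},\mathbf Q,\mathbf T_2$ are approximable with limits (5).

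### B. The Posterior Mean

Put $\mathbf P=\operatorname{diag}(\mathbf d)$ and $\mathbf C=\mathbf A\mathbf P+\mathbf I-\mathbf P$. Then $\hat{\mathbf X}=\mathbf P\mathbf C^{-1}\mathbf B$ and $\mathbf Q=(\mathbf I-\mathbf P)\mathbf C^{-1}\mathbf B$.

The matrix $\mathbf A$ dominates a positive multiple of a uniformly random projection of rank at least $cM$. By the restricted isometry bound for random projections [26], there is $\epsilon_0>0$ such that $\mathbf z^T\mathbf A\mathbf z\ge c|\mathbf z|^2$ for all $\epsilon_0M$-sparse $\mathbf z$. Choose $K$ so that $S=\{i:\boldsymbol\gamma[i]>K\}$ has at most $\epsilon_0M$ elements. If $\mathbf C\mathbf p=\mathbf b$ and $\mathbf x=\mathbf P\mathbf p$, then
$$\mathbf x^T\mathbf b\ge\mathbf x^T\mathbf A\mathbf x+|\mathbf x_{S^c}|^2/K\ge c|\mathbf x|^2.$$
Since $\mathbf p=\mathbf x+\mathbf b-\mathbf A\mathbf x$, we get $\|\mathbf C^{-1}\|\le C$. For a small constant $a>0$, the series
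$$\mathbf C^{-1}\mathbf B=a\sum_{n\ge0}(\mathbf I-a\mathbf C^T\mathbf C)^n\mathbf C^T\mathbf B$$
converges geometrically, uniformly in $M$. Its partial sums are approximable. Thus so are $\hat{\mathbf X}$ and $\mathbf Q$, and their limits solve $x=\gamma q$, $q=B-Ax$.

This solution is unique. A difference of two solutions has $\langle x,q\rangle+\langle x,Ax\rangle=0$ with both terms nonnegative, so $Ax=0$, $q=0$ and $x=0$. The series also proves the measurability assertion by induction over iterations.

### C. The Statistic $\mathbf T_2$

The matrix $(\mathbf I-\mathbf P)\mathbf C^{-1}\mathbf A$ has diagonal $\mathbf T_2$. The bound on $\mathbf C^{-1}$ holds uniformly over close approximations of $\mathbf d$, so this matrix is locally Lipschitz in $\mathbf d$ in Frobenius norm. The claimed limit is also continuous in $d$. We may therefore assume that $\boldsymbol\gamma$ is a program output with entries in $[c,C]$.

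The program reveals $\mathbf O$ on boundedly many vectors. Conditionally, $\mathbf O$ can be generated by applying boundedly many reflections to an independent Haar matrix $\mathbf O'$. Hence $\mathbf A$ differs by bounded rank from $\mathbf A'=\mathbf O'\mathbf\Lambda\mathbf O'^T$, which is independent of $\boldsymbol\gamma$. This replacement changes $\mathbf T_2$ by $O(1)$ in Euclidean norm.

Condition on $\boldsymbol\gamma$ and put $\mathbf G=(\mathbf A'+\mathbf\Gamma^{-1})^{-1}$. We use the method of [27]. Rotational invariance gives $\mathbb E\,\mathbf G(\mathbf K\mathbf A'-\mathbf A'\mathbf K)\mathbf G=0$ for antisymmetric $\mathbf K$. Take entry $(i,l)$ with $\mathbf K=\mathbf e_i\mathbf e_l^T-\mathbf e_l\mathbf e_i^T$, and average over $l$. Haar concentration of entries and normalized traces yields
$$a\,\mathbf G_{ii}=\chi\,(1-\mathbf G_{ii}/\boldsymbol\gamma[i])+o(1),\qquad \chi=\tfrac1M\mathbb E\operatorname{tr}\mathbf G,\quad a=\tfrac1M\mathbb E\operatorname{tr}\mathbf A'\mathbf G,$$
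in mean square, uniformly in $i$. With $v=\chi/a$, this gives
$$\mathbf G_{ii}=(1/\boldsymbol\gamma[i]+1/v)^{-1}+o(1),\qquad a=\mathbb E\frac{\gamma}{\gamma+v}+o(1).$$
Exchanging the roles of $\mathbf A'$ and $\mathbf\Gamma^{-1}$ gives $a=\alpha(w)+o(1)$ for $w=\chi/(1-a)$, and so $v=\psi(w)+o(1)$. The equation for $w$ has a unique root by monotonicity and $\psi(\infty)=\infty$. Finally, $\mathbf T_2[i]=1/\boldsymbol\gamma[i]-\mathbf G_{ii}/\boldsymbol\gamma[i]^2$ gives (5). ∎

## Appendix B: Proof of Lemma 3

Let $\xi_l$ be the values of $\xi$, and put $b_l=\xi_l/(\xi_l+s)$. Then $\eta_s(r)=\beta(|r|^2)r$, where
$$\beta(u)=\sum_lp_l(u)b_l,\qquad p_l(u)\propto\mathbb P(\xi=\xi_l)(\xi_l+s)^{-L/2}e^{ub_l/(2s)}.$$
For $b_l>b_{l'}$ and $s\ge t_*$, we have $p_lp_{l'}\le p_{l'}/p_l\le Ce^{-u(b_l-b_{l'})/(2s)}$. Hence
$$0\le2u\beta'(u)=\frac us\sum_{b_l>b_{l'}}p_lp_{l'}(b_l-b_{l'})^2\le\frac Cs.$$
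Thus $\beta(0)I\preceq\nabla\eta_s\preceq(C/s)I$, and $\nabla\eta_{s,t}$ inherits these bounds.

*(a)* Let $z_t$ be a standard Brownian motion in $\mathbb R^L$, independent of $X$. Both $\eta_{s,t}(X+z_t)$ and $\nabla\eta_{s,t}(X+z_t)$ are martingales on $[0,s]$. The latter has mean $\alpha_sI$, which is the first condition in (6).

By the Itô isometry, $V_s'(t)$ equals the quantity $\kappa$ in (6). It is a multiple of the second moment of a martingale, so it is nondecreasing and $V_s$ is convex. From (3) and $\|k_{s,s}\|^2=\nu(s)=w_ss/\tau_s$,
$$V_s(0)>0,\qquad V_s(s)=\tau_s+\frac{w_s\psi'(w_s)}{\tau_s}(s-\tau_s)<s.$$
Convexity gives a unique root and $V_s'(t_s)<1$. Uniqueness also makes $t_s$ continuous.

*(b)* For $Y\sim\mathcal N(r,aI_L)$, the noncentral chi-square identity [28] states that
$$\mathbb E[Y\beta(|Y|^2)]=r\,\mathbb E\,\beta\big(a\chi^2_{L+2}(|r|^2/a)\big).$$
This distribution is stochastically increasing in its noncentrality. So $\eta_{s,t}(r)=\tilde\beta(|r|^2)r$, with $\tilde\beta$ nondecreasing and valued in $[\beta(0),\max_lb_l]\subset(0,1)$. The claims now follow from
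$$\omega_s=(1/\tilde\beta-1)/\tau_s,\qquad I+\tau_sD_s=(\nabla\eta)^{-1},\qquad\tilde\beta I\preceq\nabla\eta\preceq(C/s)I.$$

*(c)* Rescale the maps $\mathcal T$ of Lemma 2 to the unit sphere. They are pointwise continuous in $s$ and locally uniformly contractive, so their fixed points are continuous. Stationarity follows from Lemma 2 and (13). Jensen's inequality gives the error bound. ∎

## Appendix C: Proof of Lemma 4

Write $w,t,\eta,k,g,r,x$ for the quantities at $s$, and $D=D_s(x)$. For $\tilde D\succeq D$ as in the lemma and $0<w_1\le w$, put $\alpha_1=\alpha(w_1)$, $\tau_1=\psi(w_1)$, and
$$R=(I+\tau_1\tilde D)^{-1},\qquad P=\frac{R-\alpha_1I}{1-\alpha_1},\qquad\Theta(w_1)=\tfrac1L\mathbb E\operatorname{tr}R-\alpha_1.$$
Lemma 3(b) makes $R$ bounded and positive, also for $w_1$ slightly above $w$. We have $dR/d\tau_1=-R(I-R)/\tau_1$, and (3) gives $\alpha'=\alpha(1-\alpha)(1/w_1-\psi'/\psi)$ at $w_1$. Therefore, at any zero of $\Theta$,
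$$\Theta'(w_1)=\frac{(1-\alpha_1)^2}{\tau_1}(\kappa_1-1),\qquad\kappa_1=\frac{\psi'(w_1)}L\,\mathbb E\|P\|_F^2.\tag{16}$$

### A. At Most One Unstable Direction

Take $\tilde D=D$. At $w_1=w$ we have $R=\nabla\eta$, so $\Theta(w)=0$ and $\Theta'(w)<0$. Fix $w_1$ slightly above $w$, with $\Theta(w_1)<0$.

For $u\in\mathcal H$ and $k'=(I-\Pi)u$, Cauchy–Schwarz and (4) give
$$\|k'\|^4=\langle u,k'\rangle^2\le\langle u,(I+w_1A)u\rangle\,(1-\alpha_1)\|k'\|^2.$$
This rearranges to
$$\tau_1A\succeq I-\Pi/\alpha_1.\tag{17}$$

Let $R'=(I+\tau_1D_{s'}(y))^{-1}$. It is uniformly bounded and positive for $(s',y)$ near $(s,x)$, and tends to $R$ in $L^2$. A unit vector $g'\in\mathcal G$ orthogonal to $g$ is independent of $r$, so $\langle g',Rg'\rangle=\alpha_1+\Theta(w_1)$. All such vectors have the same fourth moment. Hence $\langle g',R'g'\rangle\le(1-c)\alpha_1$, uniformly in $g'$, in a small neighborhood.

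Another application of Cauchy–Schwarz gives
$$\|\Pi u\|^2\le\langle u,g\rangle^2/t+(1-c)\alpha_1\langle u,R'^{-1}u\rangle.$$
Together with (17), this yields
$$\tau_1\langle u,(A+D_{s'}(y))u\rangle\ge c\langle u,R'^{-1}u\rangle-\frac{\langle u,g\rangle^2}{\alpha_1t},$$
which proves (a).

### B. Controllability

For general $\tilde D\succeq D$, we have $\Theta(0+)>0\ge\Theta(w)$. Let $w_1\le w$ be the first zero. By (16), $\kappa_1\le1$.

Put $F=f_{w_1}(A)$ and $z=R^{-1}u$. From $(A+\tilde D)u=0$, we get $z=(I-\tau_1A)u$ and $Pz=(I+w_1A)u$. Therefore
$$z=FPz.\tag{18}$$

Let $\mathcal K'=\{k'\in\mathcal K:k'\perp k\}$, and let $\mathcal P$ consist of the $(X,g)$-measurable elements of $\mathcal H$. For $k'\in\mathcal K'$, (4) and (7) show that $Fk'$ lies in $\mathcal G$ and is orthogonal to $g$. It is thus independent of $(X,g)$. Since $P$ is a function of $r$ with $\mathbb E\operatorname{tr}P=0$,
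$$PF\mathcal K'\subset\mathcal K'\cap\mathcal P^\perp,\qquad\langle PFk',PFk''\rangle=\kappa_1\langle k',k''\rangle\quad(k',k''\in\mathcal K').$$

Now let $k'\in\mathcal P$ be orthogonal to $g$ and $k$, so that $k'\in\mathcal K'$. The vectors $(PF)^nk'$ are bounded and mutually orthogonal, and so tend weakly to zero. By (18), $\langle k',z\rangle=\langle(PF)^nk',z\rangle$ for every $n$. Hence $\langle k',z\rangle=0$, and for some constants $a_1,a_2$,
$$\mathbb E[z\mid X,g]=a_1g+a_2(x-X).$$
Condition on $r$ and use $\mathbb E[z\mid r]=R^{-1}\mathbb E[u\mid r]=0$. This gives
$$(a_1+a_2)\,\eta_t(r)=a_1r+a_2\eta(r).\tag{19}$$

Restrict (19) to a coordinate axis. Since $t<s$, the function $\eta$ is a Gaussian convolution and extends to an entire function. By Tweedie's formula, $\eta_t(\zeta)=\zeta+tp'(\zeta)/p(\zeta)$ on the axis, where
$$p(\zeta)=\sum_lc_le^{-\zeta^2/(2(\xi_l+t))},\qquad c_l>0.$$
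If $a_1+a_2\ne0$, then $p'/p$ is entire, so $p$ has no complex zeros. Hadamard's factorization theorem then makes $p$ a single Gaussian. This is impossible because $\xi$ is nonconstant.

Thus $a_2=-a_1$, and (19) forces $a_1=0$ since $\eta(r)\ne r$ for $r\ne0$. It follows that $\mathbb E[u\mid X,g]=R\,\mathbb E[z\mid X,g]=0$, so $u\perp g$. Part (a) now gives $0=\langle u,(A+\tilde D)u\rangle\ge c\|u\|^2$. ∎

## Appendix D: Proof of Lemma 5

Put $x=x^s$, $H=A+D_s(x)$ and $G=A+\omega_s(|x|)$. By Lemma 4(a), the spectrum of $G^{-1/2}HG^{-1/2}$ below some positive constant consists of at most one simple eigenvalue. If $H\succeq cI$, set $\ell=0$ and use no corrections below.

Otherwise $Hu=\vartheta Gu$ for some $u\ne0$ and $\vartheta\le0$. Put $\ell=Gu$, so that $H$ is coercive on $\ell^\perp$. We have $(A+\tilde D)u=0$ for
$$\tilde D=\frac{D_s(x)+|\vartheta|\,\omega_s(|x|)I}{1+|\vartheta|}\succeq D_s(x).$$
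Lemma 4(b) gives $\mathbb E[u\mid r]\ne0$. This is an equivariant function of $x$, hence a radial multiple of $x$. Some bounded continuous $\varphi$ therefore satisfies
$$\langle u,\varphi(|x|)x\rangle\ne0.\tag{20}$$

*Nearby Hessians are uniformly coercive on $\ell^\perp$.* Suppose not. Then there are $H_n=A+D_{s_n}(y_n)$ converging strongly to $H$, and unit vectors $d_n\perp\ell$ converging weakly to some $d$, with $\limsup\langle d_n,H_nd_n\rangle\le0$. But Lemma 4(a) gives
$$\langle d_n,H_nd_n\rangle=\langle d,Hd\rangle+\langle d_n-d,H_n(d_n-d)\rangle+o(1)\ge c\|d\|^2+c\|d_n-d\|^2+o(1).$$
The right side tends to $c$, a contradiction.

Write $d=y-x^{s'}$. Integrating along the segment, for $(s',y)$ near $(s,x)$ and $d\perp\ell$, we obtain
$$c\|d\|^2\le\mathcal J_{s'}(y)-\mathcal J_{s'}(x^{s'})\le C\|d\|^2,\qquad\|\nabla\mathcal J_{s'}(y)\|\ge c\|d\|.\tag{21}$$

*One scalar correction reaches this hyperplane.* Let
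$$G_y=A+\omega_{s'}(|y|),\qquad y_a=(G_y+a\varphi(|y|))^{-1}B,\qquad H_y=A+\int_0^1D_{s'}(x^{s'}+bd)\,db.$$
Then $y_0-x^{s'}=d-G_y^{-1}H_yd$. As $(s',y,a)\to(s,x,0)$, strong convergence gives $H_yG_y^{-1}\ell\to\vartheta\ell$. Hence
$$\langle\ell,y_0-x^{s'}\rangle=(1-\vartheta)\langle\ell,d\rangle+o(1)\|d\|,\qquad\partial_a\langle\ell,y_a\rangle\to-\langle u,\varphi(|x|)x\rangle.$$
By (20) and the intermediate value theorem, we can choose $a$ with
$$y_a-x^{s'}\perp\ell,\qquad|a|\le C|\langle\ell,d\rangle|+o(1)\|d\|.$$
In a small neighborhood $|a\varphi|\le\varepsilon\omega_{s'}$, so the step has the form (15). Also $\|y_a-y_0\|\le C|a|$.

*The corrected steps converge.* The first step reaches the hyperplane and increases the distance to $x^{s'}$ by at most a constant factor. At every later step $d\perp\ell$, so $|a|=o(1)\|d\|$. By (14), (21) and the Lipschitz gradient,
$$\mathcal J_{s'}(y_a)\le\mathcal J_{s'}(y)-c\|d\|^2+o(1)\|d\|^2.$$
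Shrink the neighborhood until the last coefficient is below $c/2$. The excess of $\mathcal J_{s'}$ over $\mathcal J_{s'}(x^{s'})$ then decreases by a fixed factor at each step. By (21), iterates started in a smaller neighborhood remain in this one and converge to $x^{s'}$. ∎
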